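# Honest Adaptation at Individual Simple Laws in Binary IV Models: Overlap Margins and Rare Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider honest confidence sets for the overlap-weighted complier effect in a binary monotone instrumental-variable model. The scalar covariate has a known uniform distribution, and the nuisance means have known Hölder smoothness $\beta<1/4$. A recent paper shows that honesty forces the minimax diameter at one law with constant nuisance means. We determine how far that lower bound extends. We find the optimal expected diameter, up to constants, at every law whose nuisance means depend only on a fixed two-cell summary, provided the cell-interiority bound and the upper end of the identification stratum are slack. The rate depends on the prevalence of the rarer instrument value and on its distance from the known overlap bound, which may be zero. One procedure attains it at all these laws. The rate, before truncation by the parameter range, matches the oracle rate exactly when that distance is at most of order $n^\beta$ standard errors. Without an overlap assumption there are four regimes, and simple laws can be polynomially easier than the worst law with the same prevalence. An example with localized compliers shows that slack in the stratum cannot be dropped. Constants are not sharp.

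## 1 Introduction and Related Literature

### 1.1 The question: which simple laws pay for honesty?

The paper with running title *Honest Adaptation in Binary IV Models*, cited below as HA, studies the ratio

$$\tau(P)=\frac{N(P)}{\Lambda(P)},\qquad N(P)=E_P[\mathrm{Cov}_P(Z,Y\mid X)],\qquad \Lambda(P)=E_P[\mathrm{Cov}_P(Z,D\mid X)] \tag{1.1}$$

on strata $\lambda\le\Lambda\le2\lambda$, with the instrument propensity confined to $[1/4,3/4]$. It calls a law simple if its nuisance means depend only on a two-cell summary of $X$.

At one simple law $P^*$, with propensity $1/2$, HA shows that the optimal honest expected diameter has order $\min\{1,n^{-4\beta/(4\beta+1)}/\lambda\}$. This is also the minimax rate. An oracle that needs to cover only simple laws achieves $\min\{1,n^{-1/2}/\lambda\}$.

HA expressly makes no claim that its lower bound holds at every simple law. We ask which simple laws incur this cost, and what the cost is at the others. Because (1.1) is defined without strict overlap, the question also makes sense when identification is weak because few units are encouraged.

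### 1.2 A law-by-law comparison and its contribution

We let the propensity range over $[\omega,1-\omega]$ for a known $\omega\in[0,1/4]$. The value $\omega=1/4$ gives the model of HA, and $\omega=0$ removes the overlap assumption. Let $p$ be the average within-cell frequency of the rarer instrument value, and put $\varepsilon=p-\omega$. Theorem 3.1 shows that, at every simple law satisfying the slack conditions (2.5), the optimal expected diameter has order $\min\{1,s_n(p)/\lambda\}$, where

$$s_n(p)=\sqrt{\frac pn}\ \vee\ \min\left\{\left(\frac{\varepsilon p^\beta}{n^{2\beta}}\right)^{\frac1{2\beta+1}},\ \varepsilon^{1-4\beta}\left(\frac pn\right)^{2\beta},\ \left(\frac pn\right)^{\frac{4\beta}{4\beta+1}}\right\}. \tag{1.2}$$

The attaining procedure does not know $p$. We draw three conclusions.

1. In the model of HA, the lower bound extends to such a law exactly when $\varepsilon\gtrsim n^{-2\beta/(4\beta+1)}$, truncation at one aside. For $\varepsilon\lesssim n^{\beta-1/2}$, an honest set attains the oracle rate.
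2. With a rare instrument, simplicity can be exploited without being assumed. For $\omega=0$ and $n^{-4\beta/(4\beta+1)}\ll p\ll1$, the rate (1.2) is of smaller order than the minimax rate among laws with the same $p$, which we also determine.
3. There is a law in the model of HA, with the same nuisance means and target as $P^*$, at which honest sets can contract if and only if $n\lambda\to\infty$. At $P^*$, even the oracle needs $\sqrt n\,\lambda\to\infty$.

The lower bounds require different alternatives from those in HA. Near the overlap bound, a symmetric perturbation of the propensity has amplitude at most $\varepsilon$, so we use rare large increases balanced by frequent small decreases. At a general simple law, monotonicity may hold with equality on most of the covariate space, so we move the target by adding new compliers.

### 1.3 Relation to existing results

The model, risk criterion and oracle comparison are those of HA, the closest earlier work. Cai and Low (2004) developed the theory of confidence intervals whose length is evaluated on a subset of the coverage model. Cai, Low and Xia (2013) used a function-by-function benchmark under shape constraints. Here the one-sided constraint that permits adaptation is the range of the propensity.

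The exponent $4\beta/(4\beta+1)$ for expected conditional covariance is due to Robins et al. (2009). Lemma 4.2(ii) below is an elementary version of their two-mixture bound that tracks a rare instrument value. Lemma 4.2(i) uses Ingster's second-moment method, in which sparse priors are standard (Ingster and Suslina, 2003).

Our first estimator is the projection U-statistic of Li et al. (2011) and HA. Our second bounds its bias through estimated squared norms. That idea has precedents in Robins and van der Vaart (2006) and Liu, Mukherjee and Robins (2020), and the weighted sum over resolutions is related to the negative-norm test of Tang and Yang (2023).

Rates that depend on the null law are known in goodness-of-fit testing (Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021). Rothe (2017) studies coverage for average treatment effects under limited overlap. We know of no earlier determination of the rate (1.2).

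### 1.4 Scope and organization

The covariate law, summary, smoothness index, overlap bound and stratum are known. We do not classify all simple laws that violate (2.5), although our upper bound applies to them.

Section 2 specifies the model, Section 3 states the results, and Section 4 proves them. Section 5 describes the regimes and Section 6 concludes.

## 2 Model, Target, and Honest Inference

### 2.1 Observations and instrumental-variable restrictions

The data are $n\ge2$ independent copies of $W=(Y,D,Z,X)$, with $Y,D,Z\in\{0,1\}$ and $X\sim U[0,1]$. The two *cells* are the level sets of $S=1\{X\ge1/2\}$. Write $\zeta,\pi,\rho$ for the conditional means of $Z,D,Y$ given $X$, and put $r_{dy|z}(x)=P(D=d,Y=y\mid Z=z,X=x)$. We require versions that satisfy

$$\omega\le\zeta\le1-\omega,\qquad r_{dy|z}\ge\tfrac1{16},\qquad r_{1y|1}\ge r_{1y|0},\qquad r_{0y|0}\ge r_{0y|1}. \tag{2.1}$$

These are overlap, interiority and the two monotonicity inequalities. HA (Sections 2.1–2.2) gives the potential-outcome representation under which $\tau$ is an overlap-weighted complier effect. Our proofs use only the observed law.

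Put $\sigma_z=2z-1$, $\zeta_1=\zeta$ and $\zeta_0=1-\zeta$. Let $\bar r_{dy}(x)=P(D=d,Y=y\mid X=x)$ and $\Gamma_{dy}=\zeta(1-\zeta)(r_{dy|1}-r_{dy|0})$. Then

$$P(z,d,y\mid x)=\zeta_z\,\bar r_{dy}+\sigma_z\Gamma_{dy}. \tag{2.2}$$

The entries of $\Gamma$ sum to zero, and monotonicity says $\Gamma_{1y}\ge0\ge\Gamma_{0y}$. The conditional covariances of $Z$ with $D$ and $Y$ are $\Gamma_{10}+\Gamma_{11}$ and $\Gamma_{01}+\Gamma_{11}$. Hence

$$|\mathrm{Cov}(Z,Y\mid X)|\le\mathrm{Cov}(Z,D\mid X)\le\zeta(1-\zeta). \tag{2.3}$$

### 2.2 The large model and its simple submodel

Fix $\beta\in(0,1/4)$ and $0<\lambda\le1/32$. Both $\lambda$ and $\omega$ may depend on $n$. The large model $\mathcal P_1$ contains the laws that satisfy (2.1), $\lambda\le\Lambda\le2\lambda$, and, for $f\in\{\zeta,\pi,\rho\}$,

$$|f(x)-f(x')|\le2\,|2x-2x'|^\beta\quad\text{for }x,x'\text{ in the same cell}. \tag{2.4}$$

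The simple model $\mathcal P_0\subset\mathcal P_1$ contains the laws for which $\zeta,\pi,\rho$ are constant on each cell. For $\eta\in(0,1/16]$, call a simple law **$\eta$-regular** if

$$r_{dy|z}\ge\tfrac1{16}+\eta\quad\text{almost everywhere},\qquad\Lambda(P)\le(2-\eta)\lambda. \tag{2.5}$$

No slack is required in overlap or monotonicity. The complier share may be a nonsmooth function of $X$, and $\tau$ may equal $\pm1$.

For any $P\in\mathcal P_1$, let $\bar\zeta=E[Z\mid S]$ and define the **prevalence**

$$p(P)=E\min\{\bar\zeta,1-\bar\zeta\}\in[\omega,1/2].$$

By (2.3), $\lambda\le\Lambda(P)\le p(P)$.

### 2.3 Honest confidence sets and diameter risk

Fix $\alpha\in(0,1/2)$. A procedure is a measurable, possibly randomized, closed subset $C_n$ of $[-1,1]$. It may be disconnected or empty, with $\mathrm{diam}(\varnothing)=0$. It is honest on $\mathcal B$ if it covers $\tau(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal B$. Following HA, define

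$$\mathcal L(\mathcal A;\mathcal B)=\inf_{C_n\text{ honest on }\mathcal B}\ \sup_{P\in\mathcal A}E_P\,\mathrm{diam}(C_n).$$

## 3 Main Results and the Oracle Benchmark

### 3.1 Reference laws and rates

For $p\in[\omega,1/2]$ and $0<c\le1/2$, define $P_{p,c}$ by

$$\zeta\equiv p,\qquad r_{dy|z}=(1+c\,\sigma_z\sigma_d)/4. \tag{3.1}$$

Its complier share is $c$, its target is zero, and $\Lambda=p(1-p)c$. It is $1/16$-regular whenever $\lambda\le\Lambda\le31\lambda/16$. The reference law of HA is $P^*=P_{1/2,6\lambda}$.

For positive $p\in[\omega,1]$ and $\varepsilon=p-\omega$, put $e_0=\sqrt{p/n}$ and

$$e_1=\Big(\frac{\varepsilon p^\beta}{n^{2\beta}}\Big)^{\frac1{2\beta+1}},\qquad e_2=\Big(\frac{\sqrt p}{n}\Big)^{\frac{4\beta}{4\beta+1}},\qquad e_3=\varepsilon^{1-4\beta}\Big(\frac pn\Big)^{2\beta},\qquad e_4=\Big(\frac pn\Big)^{\frac{4\beta}{4\beta+1}}.$$

Define

$$w_n(p)=e_0\vee(e_1\wedge e_2),\qquad v_n(p)=e_0\vee(e_3\wedge e_4),\qquad s_n(p)=w_n(p)\wedge v_n(p). \tag{3.2}$$

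Since $e_2\ge e_4$, this agrees with (1.2). All three rates are nondecreasing in $p$.

### 3.2 Honest adaptation at each regular simple law

**Theorem 3.1 (Pointwise diameter and simultaneous attainment).** Fix $\alpha\in(0,1/2)$, $\beta\in(0,1/4)$ and $\eta\in(0,1/16]$. There are constants $0<\underline k\le\overline k<\infty$, depending only on these three numbers, such that the following hold for all $n\ge2$, $\omega\in[0,1/4]$ and $0<\lambda\le1/32$.

(i) *Lower bound at each law.* Every $\eta$-regular $P\in\mathcal P_0$ satisfies

$$\mathcal L(\{P\};\mathcal P_1)\ge\underline k\min\{1,s_n(p(P))/\lambda\}.$$

(ii) *Attainment by one procedure.* There is a procedure $\widehat C_n$, honest on $\mathcal P_1$ and depending only on the data and $n,\alpha,\beta,\omega,\lambda$, such that

$$E_P\,\mathrm{diam}(\widehat C_n)\le\begin{cases}\overline k\min\{1,s_n(p(P))/\lambda\}&\text{for every }P\in\mathcal P_0,\\[2pt] \overline k\min\{1,w_n(p(P))/\lambda\}&\text{for every }P\in\mathcal P_1.\end{cases}$$

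(iii) *Worst case at a given prevalence.* If $p\in[\omega,1/2]$ and $p\ge4\lambda$, then

$$\mathcal L(\{P\in\mathcal P_1:p(P)=p\};\mathcal P_1)\ge\underline k\min\{1,w_n(p)/\lambda\}.$$

The infimum in (i) allows a procedure designed for the particular law $P$. By (ii), such tailoring gains at most a constant factor.

### 3.3 The oracle benchmark at the same laws

**Proposition 3.2 (Simple-model oracle).** In the setting of Theorem 3.1, every $\eta$-regular $P\in\mathcal P_0$ satisfies

$$\mathcal L(\{P\};\mathcal P_0)\asymp\min\Big\{1,\frac{\sqrt{p(P)/n}}{\lambda}\Big\},$$

with constants depending only on $\alpha$ and $\eta$.

### 3.4 Why slack in the stratum is needed

Put $x_0=16\lambda$ and define

$$P^\dagger(z,d,y\mid x)=\tfrac18\big(1+\tfrac12\,1\{x<x_0\}\,\sigma_z\sigma_d\big).$$

Like $P^*$, this law has $\zeta=\pi=\rho=1/2$ and $\tau=0$. It has $r_{dy|z}\ge1/8$, all its compliers lie in $[0,x_0)$, and $\Lambda=2\lambda$. It therefore violates only the second condition in (2.5).

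**Proposition 3.3 (Localized compliers).** For all $n\ge2$, $\omega\in[0,1/4]$ and $0<\lambda\le1/32$,

$$\mathcal L(\{P^\dagger\};\mathcal P_1)\asymp\min\big\{1,\ (n\lambda)^{-1/2}+(n^2\lambda)^{-2\beta/(4\beta+1)}\big\},$$

with constants depending only on $\alpha$ and $\beta$. This risk tends to zero if and only if $n\lambda\to\infty$.

## 4 Proofs and Attaining Procedure

The symbol $C$ denotes a finite constant that may change between occurrences. It never depends on $n,\omega,\lambda$ or $P$.

Both bounds are organized by three functions of a resolution $J>0$:

$$B(J)=J^{-\beta}\min\{\varepsilon,J^{-\beta}\},\qquad F_1(J)=\frac{\sqrt{pJ}}n,\qquad F_2(J)=J^{-\beta}\Big(\frac{p\sqrt J}n\Big)^{1/2}.$$

For $\varepsilon>0$, the function $B$ decreases from $\infty$ to $0$, and $B(2J)\ge B(J)/2$. Since $\beta<1/4$, both $F_i$ increase from $0$ to $\infty$. Let $J_i$ be the unique solution of $B=F_i$. Solving separately for the two branches of $B$ gives

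$$B(J_1)=e_1\wedge e_2,\qquad B(J_2)=e_3\wedge e_4. \tag{4.1}$$

For $\varepsilon=0$, we have $B\equiv0$ and set $J_1=J_2=0$.

### 4.1 IV-compatible alternatives

Fix a simple law $P$ with $r_{dy|z}\ge1/16+\eta$. Select a cell on which $\min\{\zeta,1-\zeta\}$ is largest. In Sections 4.1–4.2, $p$ denotes this largest value. Thus $p\ge p(P)\ge\lambda$, and since the rates are monotone it suffices to prove the lower bounds with this $p$. Let $\varsigma=1$ if $\zeta\le1/2$ on the selected cell, and $\varsigma=-1$ otherwise.

Write $\mathbf e_{dy}$ for the standard basis of $\mathbb R^4$, and let $u$ be a difference of two distinct basis vectors.

**Lemma 4.1 (Feasibility).** Let $0<\delta\le\eta/7$. Suppose $g,h,m$ vanish off the selected cell, $g$ and $h$ satisfy (2.4), and

$$-\delta\varepsilon\le\varsigma g\le\delta,\qquad|h|\le\delta,\qquad0\le m\le\delta p. \tag{4.2}$$

Replacing $(\zeta,\bar r,\Gamma)$ in (2.2) by $(\zeta+g,\ \bar r-hu,\ \Gamma+mu)$ defines a law $P[g,h,m]$ that satisfies overlap, interiority and (2.4). Moreover,

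$$\frac{dP[g,h,m]}{dP}=1+g\psi_1+h\psi_2+(gh-m)\psi_3, \tag{4.3}$$

where the $\psi_i$ do not depend on $g,h,m$ and satisfy

$$E_P[\psi_i\mid X]=0,\qquad |\psi_1|\le16/p,\qquad|\psi_2|\le16,\qquad E_P[\psi_1^2\mid X]\vee E_P[\psi_3^2\mid X]\le64/p.$$

*Proof.* On the selected cell, the formerly rarer instrument value has probability $p+\varsigma g\in[\omega,3/4]$, so overlap holds. Each nuisance mean is cellwise constant plus one of $g$, $\pm h$ or $0$, so (2.4) holds.

The new arm probabilities satisfy $\zeta_z'\ge(1-2\delta)\zeta_z\ge p/2$. With $t_z=\zeta_z/\zeta_z'\in(0,1+4\delta]$, the new conditional probabilities are

$$r'_{dy|z}=\bar r_{dy}+t_z(r_{dy|z}-\bar r_{dy})-hu_{dy}+\sigma_z\,mu_{dy}/\zeta'_z .$$

They sum to one and are at least $1/16+\eta-4\delta-\delta-2\delta\ge1/16$.

Expanding (2.2) gives (4.3), with

$$(\psi_1,\psi_2,\psi_3)=\frac{(\sigma_z\bar r_{dy},\ -\zeta_zu_{dy},\ -\sigma_zu_{dy})}{P(z,d,y\mid x)}$$

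on the selected cell and zero elsewhere. Each numerator sums to zero over $(z,d,y)$. The bounds follow from $P(z,d,y\mid x)\ge\zeta_z/16$. ∎

We now randomize the perturbation. Place $K$ adjacent bins of length $1/(2J)$ in the selected cell, where $J\ge1$. Let $\varphi_k$ be the copy, rescaled to bin $k$, of one of the functions

$$\varphi^+(t)=\min\{t,1-t\},\qquad\varphi^0(t)=\sin(2\pi t)/(2\pi),\qquad t\in[0,1].$$

For $q\in(0,1/2]$, let the variables $\xi_k+q$ be independent Bernoulli$(q)$. For $0\le a,b\le\delta J^{-\beta}$, set

$$g_\xi=\varsigma a\sum_k\xi_k\varphi_k,\qquad h_\xi=\varsigma b\sum_k\xi_k\varphi_k,\qquad m=q(1-q)ab\sum_k\varphi_k^2. \tag{4.4}$$

Within the cell, the increments of $\sum_k\xi_k\varphi_k$ are at most $\min\{1,J|2x-2x'|\}\le J^\beta|2x-2x'|^\beta$. Hence $g_\xi$ and $h_\xi$ satisfy (2.4). Because $m$ does not depend on $\xi$, all the laws $P[g_\xi,h_\xi,m]$ have the same $N$ and $\Lambda$.

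Define

$$Q_1=E_\xi\,P[g_\xi,h_\xi,m]^{\otimes n},\qquad Q_0=E_\xi\,P[g_\xi,0,0]^{\otimes n},\qquad I=a^2/p+b^2 .$$

**Lemma 4.2 (Mixture distances).** Suppose (4.2) holds for every $\xi$. There is a universal constant $C_0$ with the following properties.

(i) If $C_0nI/J\le1$, then $1+\chi^2(Q_1,P^{\otimes n})\le\exp\{K(C_0\,qnI/J)^2\}$.

(ii) If $q=1/2$, $K=J\ge n$ and $a\le\delta p$, then $\mathrm{KL}(Q_1\|Q_0)\le C_0\,n^2b^2I/J$.

*Proof.* (i) The identity $\xi_k^2-q(1-q)=(1-2q)\xi_k$ makes (4.3) linear in $\xi$. It equals $1+\sum_k\xi_k\ell_k$, where

$$\ell_k=\varsigma(a\psi_1+b\psi_2)\varphi_k+(1-2q)ab\,\psi_3\varphi_k^2 .$$

The $\ell_k$ are centered, have disjoint supports, and satisfy $E_P\ell_k^2\le C_0I/J$. With $\xi'$ an independent copy of $\xi$,

$$1+\chi^2=E\Big(1+\sum_k\xi_k\xi_k'\,E_P\ell_k^2\Big)^n\le\prod_kE\exp\big(n\xi_k\xi_k'\,E_P\ell_k^2\big).$$

The quantity raised to the power $n$ is nonnegative, being the integral of a product of densities. Now use $e^t\le1+t+t^2$ for $|t|\le1$, together with $E\xi_k\xi_k'=0$ and $E(\xi_k\xi_k')^2\le q^2$.

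(ii) The covariates have the same law under both mixtures. Given the covariates, the bins are independent, so their divergences add.

Consider bin $k$, and suppose it contains $j$ observations. For each observation $i$ in it, let $A_i=\varsigma a\varphi_k\psi_1$ and $A_i'=\varsigma b\varphi_k\psi_2$, evaluated at $W_i$. Let $L_1,L_0$ be the conditional likelihood ratios of the two mixtures in this bin relative to $P$. Since $|A_i|\le8\delta\le1$, we have $L_0\ge2^{-j}$. Also,

$$L_1-L_0=\sum_{\mathcal T:\ |\mathcal T|\ge2\text{ even}}2^{-|\mathcal T|}\Big\{\prod_{i\in \mathcal T}(A_i+A_i')-\prod_{i\in \mathcal T}A_i\Big\}.$$

In conditional $L^2(P)$ these summands are orthogonal. Further, $\|A_i'\|\le8b$ and $\|A_i\|+\|A_i'\|\le12\sqrt I\le1$. Telescoping the products bounds the norm of each summand by $Cb\sqrt I$.

The conditional $\chi^2$-divergence, and hence the conditional KL divergence, is therefore at most $C4^jb^2I\,1\{j\ge2\}$. A bin contains $j$ observations with probability at most $(n/2J)^j/j!$. Summing over bins,

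$$\mathrm{KL}(Q_1\|Q_0)\le CJb^2I\sum_{j\ge2}\frac{(2n/J)^j}{j!}\le \frac{C_0n^2b^2I}{J}. \qquad ∎$$

### 4.2 The full-model lower bounds

We use the usual coverage-transfer argument. Suppose two finite mixtures of sample laws from the coverage model have respective common targets $\tau_0$ and $\tau_1$, and total variation distance at most $(1-2\alpha)/2$. Under the first mixture, an honest set contains both targets with probability at least $(1-2\alpha)/2$. Some component of that mixture therefore has

$$E\,\mathrm{diam}(C_n)\ge\tfrac12(1-2\alpha)\,|\tau_1-\tau_0|. \tag{4.5}$$

Total variation is controlled by $\mathrm{TV}\le\sqrt{\chi^2}/2$ or $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Throughout, $\delta\le\eta/7$ is a sufficiently small constant depending only on $\alpha$ and $\eta$.

**Adding compliers.** Let $P$ be $\eta$-regular. Take $u=\mathbf e_{11}-\mathbf e_{00}$ if $\tau(P)\le0$, and $u=\mathbf e_{10}-\mathbf e_{01}$ otherwise. These directions add compliers with effect $+1$ and $-1$, respectively. For $m\ge0$, the vector $\Gamma+mu$ has the signs required by monotonicity.

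Write $\bar m=\int m$. The moments become $\Lambda+\bar m$ and $N\pm\bar m$. If $m\le\delta\lambda$, then (2.5) keeps the new denominator in the stratum. Under the conditions of Lemma 4.1, the new law then belongs to $\mathcal P_1$, and its target $\tau'$ satisfies

$$|\tau'-\tau(P)|=\frac{\bar m\,(1+|\tau(P)|)}{\Lambda+\bar m}\ge\frac{\bar m}{2\lambda}. \tag{4.6}$$

**The parametric term.** Take $g=h=0$, and let $m$ equal $\delta\min\{\lambda,e_0\}$ on the selected cell. The resulting law is simple. Its one-observation $\chi^2$-divergence from $P$ is at most $64\delta^2/n$, so that of the sample is at most $e^{64\delta^2}-1$. By (4.5) and (4.6),

$$\mathcal L(\{P\};\mathcal P_1)\ge\mathcal L(\{P\};\mathcal P_0)\ge\underline k\min\{1,e_0/\lambda\}. \tag{4.7}$$

**Proof of Theorem 3.1(i).** By (4.7), we may assume $s_n(p)>e_0$. Then (4.1) gives $s_n(p)=B(J_1\vee J_2)$. It also gives $F_1(J_1)>e_0$, so $J_1>n$.

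Take $K=J=\lceil J_1\vee J_2\rceil$, and abbreviate

$$H=J^{-\beta},\qquad\mu=\min\{\varepsilon,H\},\qquad\nu=\sqrt J/n .$$

We have $H\mu=B(J)\ge s_n(p)/2$. The inequalities $B(J)\le F_1(J)$ and $B(J)\le F_2(J)$ read

$$H\mu\le\sqrt p\,\nu,\qquad\mu^2\le p\nu. \tag{4.8}$$

Use (4.4) with $\varphi^+$ and

$$q=\tfrac12\min\{1,\nu/H^2\},\qquad a=\frac{\delta\mu}{2q},\qquad b=\delta H\min\Big\{1,\frac\lambda{H\mu}\Big\}. \tag{4.9}$$

The first inequality in (4.8) gives $a=\delta\mu\max\{1,H^2/\nu\}\le\delta H$. Since $\varphi^+\ge0$, we have $\varsigma g_\xi\ge-qa\ge-\delta\varepsilon$. Finally, $m\le qab\le\delta\lambda\le\delta p$. Thus (4.2) holds and every alternative lies in $\mathcal P_1$.

By (4.8),

$$qI\le\frac{\delta^2\mu^2}{2p}\max\Big\{1,\frac{H^2}\nu\Big\}+\frac{\delta^2\nu}2\le\delta^2\nu .$$

Since $J\ge n$ and $H\le1$, we have $q\sqrt J\ge1/2$. Hence $nI/J\le\delta^2/(q\sqrt J)\le2\delta^2$. Lemma 4.2(i) now gives $1+\chi^2(Q_1,P^{\otimes n})\le\exp(C_0^2\delta^4)$.

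The added mass is

$$\bar m=\tfrac12q(1-q)ab\int_0^1(\varphi^+)^2\ge\frac{\delta^2}{96}\min\{\lambda,H\mu\}.$$

Equations (4.5) and (4.6) complete the proof. ∎

**Proof of Theorem 3.1(iii).** Take $P=P_{p,c}$ with $c=\lambda/\{p(1-p)\}\le1/2$. This law is $1/16$-regular and has prevalence $p$.

By (4.7), we may assume $w_n(p)>e_0$. Take $K=J=\lceil J_1\rceil\ge n$, with $H,\mu,\nu$ as above. Then $H\mu\ge w_n(p)/2$, and the first inequality in (4.8) holds.

If $\nu<H^2$, then $\mu^2\le p\nu^2/H^2\le p\nu$. Both inequalities in (4.8) hold, and the preceding proof gives the bound at $P$ itself.

If $\nu\ge H^2$, then (4.9) has $q=1/2$ and $a=\delta\mu$. Use these parameters with $\varphi^0$. Now $|g_\xi|\le\delta\mu$, so all components of $Q_0$ and $Q_1$ lie in $\mathcal P_1$. The components of $Q_0$ have target $\tau(P)$. They also have prevalence $p$, because $\varphi^0$ integrates to zero. Lemma 4.2(ii) gives

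$$\mathrm{KL}(Q_1\|Q_0)\le C_0\delta^4\,\frac{H^2\mu^2/p+H^4}{\nu^2}\le2C_0\delta^4 .$$

Again $\bar m$ is at least a universal multiple of $\delta^2\min\{\lambda,H\mu\}$. Apply (4.5) with $Q_0$ as the first mixture, and then (4.6). ∎

### 4.3 The full-model upper bound

For $n<4$, the claimed rates equal one and we return $[-1,1]$. Otherwise, reserve $\lfloor n/2\rfloor$ observations as a pilot sample. On the remaining observations, let $\mathbb P$ denote the sample mean and $\mathbb U$ the mean over ordered pairs of distinct observations. Hoeffding's decomposition gives

$$\mathrm{Var}(\mathbb U\Phi)\le\frac Cn\sum_{i=1}^2E\big[E(\Phi\mid W_i)^2\big]+\frac C{n^2}E\Phi^2 \tag{4.10}$$

for every square-integrable kernel $\Phi(W_1,W_2)$.

Resolutions in this subsection are powers of two. Let $\Pi_J$ be the projection on functions constant on $2J$ equal bins, with kernel $\Pi_J(x,x')=2J\cdot1\{x,x'\text{ in the same bin}\}$. Let $J_0$ be the least power of two that is at least $n$.

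The procedure does not know which instrument value is rarer in each cell, so it tries all four maps $o:\{0,1\}\to\{0,1\}$. Fix one, and put

$$Z^o=Z-o(S),\qquad f^o=\zeta-o(S),\qquad p_o=E|Z^o|.$$

The function $f^o$ has constant sign on each cell, and $E[(Z^o)^2\mid X]=|f^o|\ge\omega$. Also $\min_op_o=p(P)$.

**Step 1: moment estimates.** For $V\in\{D,Y\}$, let $f_V=E[V\mid X]$ and $M_V=E\,\mathrm{Cov}(Z,V\mid X)$. Define

$$\widehat M_{V,J}=\mathbb P(Z^oV)-\mathbb U\{Z_1^o\,\Pi_J(X_1,X_2)\,V_2\}.$$

Its bias is $\langle f^o-\Pi_Jf^o,\ f_V-\Pi_Jf_V\rangle$. By (2.4), both residuals are bounded by $2J^{-\beta}$. Subtracting the cellwise constant $\pm\omega$ from $f^o$ also gives

$$\|f^o-\Pi_Jf^o\|_1\le2\big\||f^o|-\omega\big\|_1=2(p_o-\omega).$$

In (4.10), the two conditional terms are at most $p_o$, and $E\Phi^2\le2Jp_o$. The sample mean has variance at most $Cp_o/n$. Thus, for $J\ge n$,

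$$|E\widehat M_{V,J}-M_V|\le4J^{-\beta}\min\{p_o-\omega,J^{-\beta}\},\qquad\mathrm{Var}(\widehat M_{V,J})\le \frac{Cp_oJ}{n^2}. \tag{4.11}$$

**Step 2: checking that the propensity is flat.** Put $G_J=\|\Pi_J\zeta-\Pi_1\zeta\|_2$ and

$$\widehat G_J=\big[\mathbb U\{Z_1^o\,(\Pi_J-\Pi_1)(X_1,X_2)\,Z_2^o\}\big]_+^{1/2}.$$

The U-statistic has mean $G_J^2$, and its conditional terms in (4.10) are at most $G_J^2$. Since $f^o$ has constant sign on each cell,

$$E\Phi^2\le2J\|\Pi_Jf^o\|_2^2+2\|\Pi_1f^o\|_2^2\le4J(G_J^2+2p_o^2).$$

Set $t_J=(p_o\sqrt J/n)^{1/2}+\sqrt J/n$. For $J\ge n$, the variance is at most $C(t_J^4+t_J^2G_J^2)$. When $G_J\le t_J$, use $|\sqrt{x_+}-G_J|\le|x-G_J^2|^{1/2}$. Otherwise use $|\sqrt{x_+}-G_J|\le|x-G_J^2|/G_J$. In both cases,

$$E|\widehat G_J-G_J|\le Ct_J. \tag{4.12}$$

At a simple law, $G_J=0$ and the variance is at most $Cp_o^2J/n^2$. There,

$$E\widehat G_J\le C(p_o\sqrt J/n)^{1/2}. \tag{4.13}$$

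For $J''\ge J_0$, decompose the bias at resolution $J_0$ along the orthogonal projections $\Pi_J-\Pi_{J/2}$. We have $\|(\Pi_J-\Pi_{J/2})\zeta\|_2\le G_J$ and $\|(\Pi_J-\Pi_{J/2})f_V\|_2\le4J^{-\beta}$. Cauchy–Schwarz gives

$$|E\widehat M_{V,J_0}-M_V|\le4\sum_{J_0<J\le J''}J^{-\beta}G_J+|E\widehat M_{V,J''}-M_V|. \tag{4.14}$$

**Step 3: the procedure.** Let $T\ge1$ be a constant chosen in Step 4, and let $\bar A$ be the pilot mean of $|Z^o|$. Define $\hat p$ as $(\sqrt{\bar A}+T/\sqrt n)^2$ truncated to $[\omega,1]$. Hats on $B,F_i,J_i$ mean evaluation at $\hat p$.

Let $J'$ be the largest power of two not exceeding $J_0\vee\hat J_1$. Define $J''$ in the same way from $J_0\vee\hat J_2$. Form two closed squares in the $(N,\Lambda)$-plane.

- The first has center $(\widehat M_{Y,J'},\widehat M_{D,J'})$ and half-width $R'=T\,w_n(\hat p)$.
- The second has center $(\widehat M_{Y,J_0},\widehat M_{D,J_0})$ and half-width
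$$R''=T\,v_n(\hat p)+4\sum_{J_0<J\le J''}J^{-\beta}\widehat G_J.$$

The four maps $o$ give eight squares. Return

$$\widehat C_n=\{N'/\Lambda':\ (N',\Lambda')\text{ lies in all eight squares},\ \Lambda'\ge\lambda,\ |N'|\le\Lambda'\}.$$

This is a closed interval or is empty. Two feasible ratios differ by at most $(|N'-N''|+|\Lambda'-\Lambda''|)/\lambda$. Hence, for each $o$,

$$\mathrm{diam}(\widehat C_n)\le4\min\{R',R''\}/\lambda. \tag{4.15}$$

**Step 4: coverage.** We have

$$E\big|\sqrt{\bar A}-\sqrt{p_o}\big|\le E|\bar A-p_o|/\sqrt{p_o}\le2/\sqrt n. \tag{4.16}$$

Thus $p_o\le\hat p$ with probability at least $1-2/T$. Condition on a pilot sample with this property.

For the first square, (4.11) and (4.1) give

$$E|\widehat M_{V,J'}-M_V|\le C\{\hat F_1(J')+\hat B(J')\}\le Cw_n(\hat p).$$

For the second, every $J\le\hat J_2$ satisfies $(\hat p\sqrt J/n)^{1/2}\le\hat p-\omega\le\hat p$. Therefore $\sqrt J/n\le\hat p$ and $J^{-\beta}t_J\le2\hat F_2(J)$. Since $\hat F_2$ grows geometrically along powers of two,

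$$\sum_{J_0<J\le J''}\hat F_2(J)\le Cv_n(\hat p). \tag{4.17}$$

Also $\hat B(J'')\le2v_n(\hat p)$ and $\hat F_1(J_0)\le2v_n(\hat p)$. Combining these facts with (4.11), (4.12) and (4.14),

$$E\Big[|\widehat M_{V,J_0}-M_V|-4\sum_{J_0<J\le J''}J^{-\beta}\widehat G_J\Big]_+\le Cv_n(\hat p).$$

The constants in this step depend only on $\beta$. Markov's inequality and a union bound show that all eight squares contain $(N,\Lambda)$ with probability at least $1-C/T$. Taking $T=\max\{1,C/\alpha\}$ proves honesty, in view of (2.3).

**Step 5: expected diameter.** Choose $o$ with $p_o=p(P)$, and call this value $p$. If $np<1$, then $e_0>p\ge\lambda$, and the bound $\mathrm{diam}\le2$ suffices.

Suppose $np\ge1$, and put $\Delta=|\hat p-p|/e_0$. Expanding the square that defines $\hat p$ gives $E\Delta\le2+2T+T^2$. Moreover,

$$\hat p\le(1+\Delta)p,\qquad\hat p-\omega\le(1+\Delta)(\varepsilon\vee e_0).$$

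Each $e_i$ is a monomial in $(p,\varepsilon)$ with nonnegative exponents whose sum is at most one. Replacing $\varepsilon$ by $\varepsilon\vee e_0$ changes neither $w_n$ nor $v_n$, because $e_1,e_3\le e_0$ whenever $\varepsilon\le e_0$. It follows that

$$Ew_n(\hat p)\le Cw_n(p),\qquad Ev_n(\hat p)\le Cv_n(p).$$

With (4.15), this proves the bound on $\mathcal P_1$.

Now let $P$ be simple. By (4.13) and (4.17), the sum in $R''$ has conditional expectation at most $C\sqrt{p/\hat p}\;v_n(\hat p)$ given the pilot. On the event $\hat p\ge p$, this is at most $Cv_n(\hat p)$. On its complement,

$$v_n(\hat p)\le v_n(p),\qquad\sqrt{p/\hat p}\le1+\sqrt n\,\big|\sqrt{\bar A}-\sqrt p\big|.$$

By (4.16), $ER''\le Cv_n(p)$. Therefore $E\min\{R',R''\}\le Cs_n(p)$, which proves Theorem 3.1(ii). ∎

### 4.4 The simple-model oracle

The lower bound in Proposition 3.2 is (4.7). On $\mathcal P_0$, the estimator $\widehat M_{V,J_0}$ is unbiased and has variance at most $Cp_o/n$. Use only the four squares centered at these estimates, with half-width $T\sqrt{\hat p/n}$. Coverage and expected diameter follow as in Steps 4 and 5, with constants free of $\beta$. ∎

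### 4.5 Localized compliers

Put $K_*=(n^2x_0^{2+4\beta})^{1/(4\beta+1)}$ and $K=\lceil K_*\rceil$. Then

$$\gamma:=(n^2x_0)^{-2\beta/(4\beta+1)}=(x_0/K_*)^{2\beta}=\sqrt{K_*}/(nx_0).$$

**Upper bound.** We may assume $nx_0\ge1$. Let $N_0$ and $\Lambda_0$ be the integrals of the two conditional covariances over $[0,x_0)$. By (2.3), every law in $\mathcal P_1$ satisfies

$$|N-N_0|\le\Lambda-\Lambda_0\le2\lambda-\Lambda_0. \tag{4.18}$$

Split $[0,x_0)$ into $K$ equal bins. Using the whole sample, estimate $N_0$ and $\Lambda_0$ by

$$\mathbb P(ZV\,1\{X<x_0\})-\mathbb U\big\{Z_1V_2\,(K/x_0)\,1\{X_1,X_2\text{ in the same bin}\}\big\},\qquad V=Y,D.$$

The bias is at most $4x_0(2x_0/K)^{2\beta}$. By (4.10), the variance is at most $C(x_0/n+K/n^2)$. Both mean absolute errors are therefore at most

$$R=Cx_0\{(nx_0)^{-1/2}+\gamma\},$$

uniformly on $\mathcal P_1$. By (4.18) and Markov's inequality, the set

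$$\big\{t\in[-1,1]:\ \lambda|t|\le|\widehat N_0|+|2\lambda-\widehat\Lambda_0|+4R/\alpha\big\}$$

is honest. At $P^\dagger$ we have $N_0=0$ and $\Lambda_0=2\lambda$, so its expected diameter is at most $CR/\lambda$.

**Lower bound.** Apply Section 4.1 on the left cell, with $\eta=1/16$, $p=1/2$, $\varepsilon\ge1/4$ and $u=\mathbf e_{11}-\mathbf e_{10}$. On $[0,x_0)$ we have $\Gamma_{dy}=\sigma_d/16$. Hence any $0\le m\le1/16$ supported there preserves monotonicity. It leaves $\Lambda$ unchanged and moves $\tau$ by $\int m/(2\lambda)$.

First take $g=h=0$ and $m=\delta\min\{1/2,(nx_0)^{-1/2}\}$ on $[0,x_0)$. The one-observation $\chi^2$-divergence is at most $C\delta^2/n$. By (4.5), the risk is at least a constant multiple of $\min\{1,(nx_0)^{-1/2}\}$. If $K_*<1$, then $\gamma<1/(nx_0)$ and this bound suffices.

If $K_*\ge1$, use (4.4) on the $K$ bins, with $\varphi^+$, $J=K/(2x_0)$, $q=1/2$ and $a=b=\delta J^{-\beta}$. Since $|g_\xi|\le\delta/4$, condition (4.2) holds. Moreover,

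$$K(nI/J)^2=9\delta^4n^2(2x_0)^{2+4\beta}K^{-1-4\beta}\le72\delta^4 .$$

For small $\delta$, Lemma 4.2(i) applies and gives the total variation bound needed in (4.5). The target moves by a constant multiple of $\delta^2J^{-2\beta}\ge\delta^2\gamma$. This proves Proposition 3.3. ∎

## 5 Implications and Finite-Sample Limitations

### 5.1 Contraction regimes

Along $\eta$-regular simple laws, honest sets can contract if and only if $s_n(p)/\lambda\to0$. Let $\kappa=\varepsilon/\sqrt{p/n}$ be the overlap margin measured in standard errors. The ratio of the honest rate to the oracle rate is

$$\frac{s_n(p)}{e_0}=1\vee\min\Big\{(\kappa n^{-\beta})^{\frac1{2\beta+1}},\ \kappa^{1-4\beta},\ (n/p)^{\frac{1-4\beta}{8\beta+2}}\Big\}.$$

It stays bounded as $n\to\infty$ if and only if $\kappa=O(n^\beta)$.

**The model of HA ($\omega=1/4$).** Here $p\asymp1$ and $s_n\asymp w_n$.

| Margin $\varepsilon$ | Order of $s_n(p)$ |
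|---|---|
| $\varepsilon\le n^{\beta-1/2}$ | $n^{-1/2}$ |
| $n^{\beta-1/2}\le\varepsilon\le n^{-2\beta/(4\beta+1)}$ | $(\varepsilon n^{-2\beta})^{1/(2\beta+1)}$ |
| $\varepsilon\ge n^{-2\beta/(4\beta+1)}$ | $n^{-4\beta/(4\beta+1)}$ |

Every exponent between the two rates of HA thus occurs at simple laws of that model. For example, suppose $n^{-1/2}\ll\lambda\lesssim n^{-4\beta/(4\beta+1)}$. Then $\widehat C_n$ contracts at $P_{1/4,8\lambda}$, while no honest set contracts at $P^*$. The two laws have the same target and the same denominator.

**No overlap assumption ($\omega=0$).** Let $n_*=np\ge1$ be the expected number of units with the rarer instrument value. At a regular law $P_{p,c}$, the optimal diameter has order $\min\{1,s_n(p)/(cp)\}$.

| Range of $n_*$ | $s_n(p)/p$ |
|---|---|
| $n_*\le n^{2\beta}$ | $n_*^{-1/2}$ |
| $n^{2\beta}\le n_*\le n^{1/(4\beta+1)}$ | $(nn_*)^{-\beta/(2\beta+1)}$ |
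| $n^{1/(4\beta+1)}\le n_*\le n^{1/(2\beta+1)}$ | $n_*^{-2\beta}$ |
| $n_*\ge n^{1/(2\beta+1)}$ | $(n^{1-4\beta}/n_*)^{1/(4\beta+1)}$ |

The first row is the oracle rate. In the first two rows $s_n=w_n$, so simplicity gives no rate advantage over other laws with the same prevalence. In the last two rows,

$$\frac{w_n(p)}{s_n(p)}\ge\min\Big\{\big(n_*^{4\beta+1}/n\big)^{\frac\beta{2\beta+1}},\ p^{-\frac{2\beta}{4\beta+1}}\Big\}.$$

For $p=n^{-\theta}$ with $0<\theta<4\beta/(4\beta+1)$, the right side is a positive power of $n$. In that range the oracle rate, the honest rate at simple laws and the worst-case rate at the same prevalence are all distinct.

### 5.2 What the rate result does not show

For $\omega>0$, the gain near the boundary relies on the stated overlap bound being correct. By Theorem 3.1(i), it disappears if coverage is required under a bound that is smaller by a fixed amount. The results for $\omega=0$ need no such knowledge.

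Similarly, the procedure in Proposition 3.3 is tailored to $P^\dagger$ and uses the known upper end of the stratum. None of our constants is optimized, and we make no claim about length at practical sample sizes.

## 6 Discussion and Conclusion

The lower bound of HA extends to every regular simple law whose prevalence is far enough from the overlap bound, and fails closer to that bound. Formula (1.2) gives the whole transition and continues to hold without an overlap assumption.

Two features of the data account for the improvement. The mean of the instrument bounds the $L^1$ variation of a propensity that lies near the end of its range. For a rare instrument, flatness of the propensity can also be checked accurately enough to shorten the confidence set. Theorem 3.1(i) shows that nothing else improves the rate at regular simple laws. Proposition 3.3 shows that monotonicity can supply further information when the stratum is binding. A full classification of such laws, and of laws at the interiority bound, remains open.

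## References

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Annals of Statistics* 47, 1893–1927.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32, 1805–1840.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41, 722–750.

Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.

HA. *Honest Adaptation in Binary IV Models* (running title). Manuscript.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Li, L., Tchetgen Tchetgen, E., van der Vaart, A. and Robins, J. M. (2011). Higher order inference on a treatment effect under low regularity conditions. *Statistics & Probability Letters* 81, 821–828.

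Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science* 35, 518–539.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34, 229–253.

Rothe, C. (2017). Robust confidence intervals for average treatment effects under limited overlap. *Econometrica* 85, 645–660.

Tang, R. and Yang, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. *Proceedings of AISTATS*, PMLR 206.
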